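\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\JP}{\text{J}_\mathcal{P}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\begin{document}
\title{The Price of Exceeding the\\Jaccard Index of Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moulton and Jiang proved that a sampling method whose collision probability exceeds the probability Jaccard index $\JP$ on one pair of distributions must fall below $\JP$ on another. We determine how far it must fall. If the likelihood ratio of a pair takes $K\ge3$ values, a gain of $\gamma$ on that pair forces a loss of $\gamma/(K-1)$ on a pair at least as similar. This is exact for every such pair and all small $\gamma$. On any state space the loss is also at least $\gamma^{3/2}/51$, and the exponent cannot be improved. Consequently, on $n\ge 3$ elements, the largest gain available to a method that never loses more than $\eps$ is $\Theta(\min\{n\eps,\eps^{2/3}\})$.
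\end{abstract}

\section{Introduction}

A MinHash \cite{broder} draws one element from each input using a shared seed, so that similar inputs often receive the same element. When the inputs are probability distributions, this can be done with independent standard exponential variables $E_i$ and the rule $H(x)=\argmin_i E_i/x_i$. Moulton and Jiang \cite{mj} named this rule $\sP$-MinHash and showed that
\begin{align}\label{jp}
\Pr[H(x)=H(y)]=\JP(x,y):=\sum_{i:\,x_i,y_i>0}\frac{1}{\sum_j\max\left(x_j/x_i,\;y_j/y_i\right)}.
\end{align}
Their main theorem is that $\JP$ is Pareto optimal on finite sets. A method that collides more often than $\JP$ on one pair must collide less often than $\JP$ on a pair that is at least as similar.

The same rule is known as exponential clocks \cite{bns}, the Poisson coupling \cite{la} and Gumbel sampling \cite{dms}, and (\ref{jp}) also appears in \cite{as}. Other optimality results concern the worst pair at total variation distance $\delta$. There $H$ collides with probability at least $(1-\delta)/(1+\delta)$, and Bavarian et al.\ \cite{bavarian} and Angel and Spinka \cite{as} proved senses in which this guarantee is best possible. Daliri et al.\ \cite{dms} asked whether any method improves on $H$ for all pairs at once, which the theorem of \cite{mj} rules out. One can still favor selected pairs, as the tree construction in \cite{mj} and the learned mechanisms of Lorberbom et al.\ \cite{lorberbom} do.

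Pareto optimality does not say what favoring a pair costs. It leaves room for a method that, on a large vocabulary, gains a constant on some pairs while its losses are too small ever to be observed. We know of no earlier result that excludes this.

In this work we find the cost. Suppose that a method exceeds $\JP(x,y)$ by $\gamma>0$, and let $D=1-\JP(x,y)$.
\begin{enumerate}
\item If $x_i/y_i$ takes $K$ values, the method loses at least $\gamma/(K-1)$ on a pair at least as similar as $(x,y)$ (Theorem \ref{linear}).
\item On any state space, it loses at least $\gamma^{3/2}/(51\sqrt D)$ on such a pair (Theorem \ref{free}).
\item For every pair with $3\le K<\infty$ and every small $\gamma$, some method gains $\gamma$ on that pair and loses at most $\gamma/(K-1)$ on all pairs (Theorem \ref{exact}).
\end{enumerate}
Let $\Gamma_n(\eps)$ be the supremum of the gain on a single pair, over methods on $n$ elements that lose at most $\eps$ on every pair. For $3\le n\le\infty$ and $0<\eps\le19^{-3}$ we will prove
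\begin{align}\label{main}
\min\left\{(n-1)\eps,\ \tfrac1{19}\eps^{2/3}\right\}\ \le\ \Gamma_n(\eps)\ \le\ \min\left\{(n-1)\eps,\ 14\,\eps^{2/3}\right\}.
\end{align}
Thus a gain can be an arbitrarily large multiple of the worst loss, but it tends to zero with that loss at a rate independent of $n$. Our proofs do not use the optimality theorem of \cite{mj}, and they give a short new proof of Pareto optimality.

\section{Sampling Methods and their Gains and Losses}

Until Section \ref{continuous}, the state space $\Omega$ is finite or countable. A \emph{vector} $v$ is nonnegative with $0<|v|<\infty$, where $|v|=v(\Omega)$ and $v(S)=\sum_{i\in S}v_i$. A \emph{sampling method} $G$ assigns to every distribution $x$ a random variable $G(x)$ with law $x$, all on one probability space. We put $G(v)=G(v/|v|)$, which is consistent with the scale invariance of $\JP$.

Write $\JP(x,y)_i$ for the $i$th term of (\ref{jp}), taken to be zero outside the common support, and $\JP(x,y)_S$ for the sum of these terms over $S$. Let $d=1-\JP$. Since $\JP(x,y)_i\le\min(x_i,y_i)$ for distributions, $d$ is nonnegative and vanishes only on equal distributions. The \emph{loss} of $G$ on a pair is
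\begin{align*}
\ell(u,v)=\JP(u,v)-\Pr[G(u)=G(v)]=\Pr[G(u)\ne G(v)]-d(u,v),
\end{align*}
and its \emph{gain} is $-\ell(u,v)$.

If $u\le v$ coordinatewise, then $\max(u_j/u_i,v_j/v_i)\le v_j/u_i$, so $\JP(u,v)_i\ge u_i/|v|$. Hence
\begin{align}\label{nested}
u\le v\quad\Longrightarrow\quad d(u,v)\le1-|u|/|v|.
\end{align}

\section{Intuition about the Path between Two Distributions}

Fix distributions $x,y$ and let $D=d(x,y)$. On the union of their supports let $r_i=x_i/y_i\in[0,\infty]$. We abbreviate $y(\{i:r_i\le s\})$ to $y(r\le s)$, and likewise for other conditions. Define
\begin{align*}
z^t=\max(x,ty),\qquad Z(t)=|z^t|\qquad(0\le t<\infty),\qquad z^\infty=y.
\end{align*}
This path from $x$ to $y$ is a tropical line segment \cite{ds}. At $t=r_i$ it passes through the auxiliary distributions used in \cite{mj}, and (\ref{jp}) gives
\begin{align}\label{term}
\JP(x,y)_i=x_i/Z(r_i)\qquad(0<r_i<\infty).
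\end{align}
Exchanging $x$ and $y$ replaces $r$ by $1/r$ and, up to scale, $z^t$ by $z^{1/t}$.

The winning time for $z^t$ is the smaller of $\min_iE_i/x_i$ and $t^{-1}\min_iE_i/y_i$. So $H(z^t)$ equals $H(x)$ up to some value of $t$ and $H(y)$ afterwards. The sample changes at most once, which makes $d$ additive along the path. A competing method can gain on $(x,y)$ by letting its sample leave an element and later return to it. We will charge these extra changes to short pieces of the path.

We need the following explicit form of additivity. Let $\mu(s,t)=\JP(x,y)_{\{s<r<t\}}$.

\begin{lemma}\label{path}
Let $0\le s<t\le\infty$.
\begin{enumerate}
\item $\displaystyle\JP(z^s,z^t)=\frac{s\,y(r\le s)}{Z(s)}+\mu(s,t)+\frac{x(r\ge t)}{Z(t)}$, where the last term is zero if $t=\infty$.
\item If $s<c<t$, then $d(z^s,z^t)=d(z^s,z^c)+d(z^c,z^t)$.
\item The function $t\mapsto d(x,z^t)$ is continuous on $[0,\infty]$.
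\end{enumerate}
\end{lemma}
\begin{proof}
For $i$ in the common support of $z^s$ and $z^t$, substitution gives
\begin{align*}
\max\left(\frac{z^s_j}{z^s_i},\frac{z^t_j}{z^t_i}\right)=
\begin{cases}
z^s_j/(sy_i)&r_i\le s,\\
\max(x_j/x_i,\,y_j/y_i)&s<r_i<t,\\
z^t_j/x_i&r_i\ge t.
\end{cases}
\end{align*}
The first case is absent if $s=0$, and the last is absent if $t=\infty$. Inserting this in (\ref{jp}) proves part 1. By part 1 and (\ref{term}),
\begin{align*}
\JP(z^s,z^c)+\JP(z^c,z^t)-\JP(z^s,z^t)=\frac{x(r\ge c)+c\,y(r\le c)-x(r=c)}{Z(c)}=1,
\end{align*}
which is part 2. For finite $t$, (\ref{nested}) and $Z\ge1$ give $d(z^s,z^t)\le t-s$. Exchanging $x$ and $y$ gives $d(z^s,z^t)\le1/s-1/t$ for $s>0$. With part 2, these bounds prove part 3.
\end{proof}

\section{The Price of Exceeding $\JP$}

Fix a sampling method $G$. For $S\subseteq\Omega$ put
\begin{align*}
\gamma_S=\Pr[G(x)=G(y)\in S]-\JP(x,y)_S,
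\end{align*}
so that $\gamma=\gamma_\Omega$ is the gain on $(x,y)$. Both of our bounds come from one count. As in the arguments of \cite{mj,as,dms}, it uses the marginals to limit how often several samples can all agree.

\begin{lemma}\label{chain}
Let $v_0,\ldots,v_N$ be vectors with $v_0\propto x$ and $v_N\propto y$. Let $C_0,\ldots,C_N$ cover the common support of $x$ and $y$, and put $\kappa(S)=\sum_kv_k(C_k\cap S)/|v_k|$. Then
\begin{align*}
\gamma_S\le\sum_{k=1}^N\ell(v_{k-1},v_k)+\Big[\sum_{k=1}^Nd(v_{k-1},v_k)-D\Big]
+\big[\kappa(\Omega)-\JP(x,y)\big]+\big[\kappa(S)-\JP(x,y)_S\big].
\end{align*}
\end{lemma}
\begin{proof}
Let $X$ count the $k$ with $G(v_{k-1})\ne G(v_k)$. Then
\begin{align*}
1+\one[G(x)=G(y)\in S]\le X+\one[X=0]+\one[X=0,\ G(x)\in S].
\end{align*}
Indeed, the two sides agree if $X=0$. If $X=1$ then $G(x)\ne G(y)$, and if $X\ge2$ the inequality is immediate.

When $X=0$, the common sample almost surely lies in some $C_k$, and it equals $G(v_k)$. The last two indicators therefore have expectations at most $\kappa(\Omega)$ and $\kappa(S)$. The expectation of $X$ is the sum of $\ell+d$ over consecutive pairs. Take expectations and use $1=D+\JP(x,y)$.
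\end{proof}

If the chain stops at every value of the likelihood ratio, all three brackets vanish. This gives the first bound and serves as a model for the second.

\begin{theorem}\label{linear}
Suppose that $r$ takes $K<\infty$ values and that $\gamma_S>0$ for some set $S$. Then there is a pair $u,v$ with
\begin{align*}
\JP(u,v)\ge\JP(x,y)\qquad\text{and}\qquad\ell(u,v)\ge\frac{\gamma_S}{K-1}.
\end{align*}
Moreover, for every $\delta>0$ there is a pair with $0<d(u,v)\le\delta$ and $\ell(u,v)/d(u,v)\ge\gamma_S/D$.
\end{theorem}
\begin{proof}
Since $\gamma_S>0$, we have $x\ne y$ and $K\ge2$. Let $\min r=t_0<\dots<t_N=\max r$ include all values of $r$. Apply Lemma \ref{chain} with $v_k=z^{t_k}$ and $C_k=\{r=t_k\}$. The first bracket vanishes by Lemma \ref{path}.2, and the others vanish by (\ref{term}). Thus
\begin{align*}
\sum_k\ell(v_{k-1},v_k)\ge\gamma_S,\qquad\sum_kd(v_{k-1},v_k)=D.
\end{align*}
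Taking $N=K-1$ proves the first claim. For the second, use Lemma \ref{path}.3 to add points until every distance is at most $\delta$. Steps of distance zero have loss zero, so some other step has ratio at least $\gamma_S/D$.
\end{proof}

With $S=\{i\}$, the hypothesis is that of the theorem in \cite{mj}.\footnote{The statement in \cite{mj} takes $x$ or $y$ as one member of the losing pair, although its induction also passes to pairs containing neither. Our losing pair need not contain $x$ or $y$.}

To remove the dependence on $K$, one step must cross many values of $r$. We do this by leaving the path. Between $z^s$ and $z^t$ we first raise the elements with $r\le s$, and only then those with $s<r<t$. The next lemma bounds what this detour contributes to the brackets when $S=\Omega$. Define
\begin{align*}
A(t)=x(r\ge t),\qquad Y(t)=t\,y(r<t),\qquad B(t)=t\,y(r\le t).
\end{align*}

\begin{lemma}\label{detour}
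Let $0\le s<t<\infty$ satisfy $Y(t)\le A(t)$. Put $L=\{r\le s\}$ and $M=\{s<r<t\}$, and let $w$ equal $ty$ on $L$ and $x$ elsewhere. Then:
\begin{enumerate}
\item Both $d(z^s,w)$ and $d(w,z^t)$ are at most $2d(z^s,z^t)$.
\item The quantity
\begin{align*}
\tau=d(z^s,w)+d(w,z^t)-d(z^s,z^t)+2\left(\frac{w(M)}{|w|}-\mu(s,t)\right)
\end{align*}
is at most $16\big(\sqrt{Y(t)}-\sqrt{B(s)}\big)^2\,d(z^s,z^t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Abbreviate $A=A(t)$, $Y=Y(t)$, $B=B(s)$ and $\mu=\mu(s,t)$. Put $P=x(M)$, $Q=t\,y(M)$, $B'=t\,y(L)$ and $e=Q-P\ge0$. Then $Y=Q+B'$. We have $z^s\le w\le z^t$, with total masses
\begin{align*}
Z_s=A+P+B,\qquad W=A+P+B',\qquad Z_t=A+Y=W+e.
\end{align*}
Let $\theta=1-Z_s/Z_t$. By (\ref{nested}), both distances in part 1 are at most $\theta$. By (\ref{term}) we have $\mu\le P/Z_s$, so Lemma \ref{path}.1 and $A\ge Y$ give
\begin{align}\label{theta}
d(z^s,z^t)=1-\frac B{Z_s}-\mu-\frac A{Z_t}\ge\frac A{Z_s}-\frac A{Z_t}=\frac{A\theta}{Z_s}\ge\frac\theta2.
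\end{align}
This proves part 1.

For part 2, note that $w/z^s$ equals $1$ off $L$, and equals $t/s$ on $L$ if $s>0$. So $\JP(z^s,w)_i$ is $x_i/W$ off $L$ and $sy_i/Z_s$ on $L$, and these expressions also hold for $s=0$. Hence $d(z^s,w)=1-(A+P)/W-B/Z_s$. Also $d(w,z^t)\le e/Z_t$ by (\ref{nested}). Substituting these and the first equality in (\ref{theta}),
\begin{align}\label{tau}
\tau\le\frac e{Z_t}+\frac A{Z_t}-\frac AW+\frac PW-\mu.
\end{align}

We next bound $\mu$ from below. For $i\in M$ we have $z^{r_i}\le z^t$, and comparing the two on $L$ gives $Z(r_i)\le Z_t-(t-r_i)y(L)$. Also $x_i(t-r_i)=r_i(ty_i-x_i)\ge s(ty_i-x_i)$. Therefore
\begin{align*}
\mu=\sum_{i\in M}\frac{x_i}{Z(r_i)}\ge\sum_{i\in M}\left(\frac{x_i}{Z_t}+\frac{x_i(t-r_i)y(L)}{Z_t^2}\right)\ge\frac P{Z_t}+\frac{Be}{Z_t^2}.
\end{align*}
Insert this in (\ref{tau}) and use $1/W-1/Z_t=e/(WZ_t)$:
\begin{align}\label{tau2}
\tau\le\frac e{Z_t}\left(\frac{P+B'}W+\frac PW-\frac B{Z_t}\right)\le\frac{e\,(Y+Q-B)}{Z_t^2}\le\frac{2e\,(Y-B)}{Z_t^2}.
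\end{align}
The second step adds $e$ to the numerator and denominator of two fractions that are at most $1$. The third uses $Q=Y-B'\le Y-B$.

If $Y=0$ then $e=0$ and we are done, so let $Y>0$. Since $x_i>sy_i$ on $M$, we have $e\le(1-s/t)Q$, while $B'-B=(1-s/t)B'$. Thus $eB'\le Q(B'-B)$, and
\begin{align*}
eY=eQ+eB'\le Q(e+B'-B)=Q\,\theta Z_t\le(Y-B)\,\theta Z_t.
\end{align*}
With (\ref{tau2}) and $Z_t\ge1$, this gives $\tau\le2\theta(Y-B)^2/Y\le8\theta(\sqrt Y-\sqrt B)^2$. Now apply (\ref{theta}).
\end{proof}

So about $m$ detours should cover the path with total error of order $D/m^2$. It remains to place them.

\begin{theorem}\label{free}
If a sampling method has gain $\gamma>0$ on $(x,y)$, then there is a pair $u,v$ with
\begin{align*}
\JP(u,v)\ge\JP(x,y)\qquad\text{and}\qquad\ell(u,v)\ge\frac{\gamma^{3/2}}{51\sqrt D}.
\end{align*}
In particular, if it loses at most $\eps$ on all pairs at least as similar as $(x,y)$, then $\gamma\le14\,\eps^{2/3}D^{1/3}$.
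\end{theorem}
\begin{proof}
Note that $\gamma\le D$, and set $m=\lceil7\sqrt{D/\gamma}\,\rceil$.

The function $Y$ is nondecreasing and left continuous, with right limit $B$. The function $A$ is nonincreasing and left continuous. We have $Y(t)\le A(t)$ for small $t>0$, while $Y(t)\to\infty$ as $t\to\infty$. Hence $c=\sup\{t:Y(t)\le A(t)\}$ is positive and finite. Taking limits from the two sides gives
\begin{align}\label{balance}
c\,y(r<c)\le x(r\ge c),\qquad c^{-1}x(r>c)\le y(r\le c).
\end{align}

Cut $[0,c]$ at $s_0=0$ and $s_k=\sup\{t\in[0,c]:Y(t)\le(k/m)^2\}$ for $1\le k\le m$. Since $Y(c)\le A(c)\le1$, we have $s_m=c$. Left continuity gives $Y(s_k)\le(k/m)^2$. If $s_{k-1}<s_k$, then $B(s_{k-1})\ge((k-1)/m)^2$. So Lemma \ref{detour} applies to every subinterval $(s,t)$ of $(s_{k-1},s_k)$, and gives
\begin{align}\label{small}
\tau\le16\,d(z^s,z^t)/m^2.
\end{align}

The second inequality in (\ref{balance}) is the first with $(x,y,c)$ replaced by $(y,x,1/c)$. By this symmetry, $[c,\infty]$ can also be cut into at most $m$ intervals, each of whose subintervals has a detour satisfying Lemma \ref{detour}.1 and (\ref{small}). Finally, use Lemma \ref{path}.3 to add one cut at which $d(x,z^t)=D/2$.

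We obtain distinct cuts $0=t_0<\dots<t_N=\infty$ with $N\le2m+1$, and detours $w_1,\ldots,w_N$ with errors $\tau_1,\ldots,\tau_N$. Consider the chain
\begin{align*}
z^{t_0},\ w_1,\ z^{t_1},\ w_2,\ \ldots,\ w_N,\ z^{t_N}.
\end{align*}
Each $d(z^{t_{k-1}},z^{t_k})$ is at most $D/2$, so consecutive members of the chain are at distance at most $D$.

Apply Lemma \ref{chain} with $S=\Omega$, assigning the set $\{r=t_k\}$ to $z^{t_k}$ and the set $\{t_{k-1}<r<t_k\}$ to $w_k$. By (\ref{term}) and Lemma \ref{path}.2, the three brackets add up to exactly $\sum_k\tau_k$. By (\ref{small}), this is at most $16D/m^2\le\gamma/3$. So the losses along the chain add up to at least $2\gamma/3$. There are $2N\le4m+2\le34\sqrt{D/\gamma}$ of them, and the largest is at least $\gamma^{3/2}/(51\sqrt D)$. The last claim follows from $51^2<14^3$.
\end{proof}

\section{Hashing at the Lowest Price}

We now build methods that match these bounds. We pair certain seeds of $\sP$-MinHash with nearby seeds of equal density, and let some inputs exchange their outputs on the two. This is a version of the classical rearrangement that increases concordance while preserving marginals \cite{tchen}. We arrange $K-1$ such swaps so that their gains add up on $(x,y)$, while their losses never add up on any pair.

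Let $r$ take $K=m+2$ values, where $m\ge1$. Choose one element for each value and name them so that
\begin{align*}
r_q<r_1<\dots<r_m<r_p.
\end{align*}
Rescale $x$ and $y$ so that $x_p=y_q=1$. In this section $r$ and $Z$ refer to the rescaled vectors. Call $\eta\in(0,1)$ \emph{admissible} if the open intervals
\begin{align*}
I_a=\left(\frac{r_a-\eta}{1+\eta},\ \frac{r_a+\eta}{1-\eta}\right),\qquad1\le a\le m,
\end{align*}
are disjoint and contained in $(r_q,r_p)$. Every small enough $\eta$ is admissible.

For $1\le a\le m$, write $T=E_a/x_a$ and let $R_a$ be the set of $E$ with
\begin{align*}
(1-\eta)T<E_p<T,\qquad r_aT<E_q<(r_a+\eta)T,\qquad E_j>\max(x_j,r_ay_j)\,T\quad(j\ne p,q,a).
\end{align*}
For $E\in R_a$, form $E'$ by adding $\eta T$ to $E_p$ and subtracting $\eta T$ from $E_q$. Let $R'_a$ be the image of $R_a$. Write $H_E$ for $\sP$-MinHash with seed $E$, and call $(H_E(v),H_{E'}(v))$ the \emph{type} of $v$ at $E$. For a fixed $v$ the minimizer is almost surely unique, and we ignore the exceptional seeds.

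\begin{lemma}\label{seeds}
Let $\eta$ be admissible, and put $\rho(v)=v_q/v_p\in[0,\infty]$ when $v_p+v_q>0$.
\begin{enumerate}
\item The $2m$ sets $R_a,R'_a$ are disjoint, and $E\mapsto E'$ is a measure preserving bijection from $R_a$ to $R'_a$.
\item $\Pr[R_a]\ge2\eta^2x_a/(Z(r_a)+\eta)^3$.
\item On $R_a$, the type of $x$ is $(p,a)$ and the type of $y$ is $(a,q)$.
\item On $R_a$, a type with two different entries has one of the following forms, where $b\notin\{p,q\}$:
\begin{itemize}
\item \emph{left}, $(p,b)$, which requires $\rho(v)<\sup I_a$;
\item \emph{right}, $(b,q)$, which requires $\rho(v)>\inf I_a$;
\item \emph{crossing}, $(p,q)$, which requires $\rho(v)\in I_a$.
\end{itemize}
\end{enumerate}
\end{lemma}
\begin{proof}
The ratio $E_q/E_p$ lies in $I_a$ on both sets, above $r_a$ on $R_a$ and below $r_a$ on $R'_a$. This gives disjointness. With the other coordinates fixed, the map is a translation of $(E_p,E_q)$ within the positive quadrant that preserves the density $\exp(-E_p-E_q)$. This proves part 1.

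The variable $T$ is exponential with rate $x_a$. Given $T$, the rectangle allowed for $(E_p,E_q)$ has area $\eta^2T^2$, and the density on it is at least $\exp(-(1+r_a+\eta)T)$. The elements $p,q,a$ contribute $1,r_a,x_a$ to $Z(r_a)$. Including the conditions on the other elements, we get
\begin{align*}
\Pr[R_a]\ge\eta^2x_a\int_0^\infty T^2\exp\big(-(Z(r_a)+\eta)T\big)\,dT,
\end{align*}
which is part 2.

On both sets $r_q<E_q/E_p<r_p$, so $p$ beats $q$ for the input $x$, and $q$ beats $p$ for the input $y$. Among the remaining elements $a$ is first for both inputs, at times $T$ and $r_aT$ respectively. Since $E_p<T<E'_p$ and $E'_q<r_aT<E_q$, part 3 follows.

Let $v$ have type $(i,j)$. If $i\ne p$ and $j\ne q$, then $E'_i/v_i\le E_i/v_i\le E_j/v_j\le E'_j/v_j$, so $i=j$. This leaves the three forms listed. If $i=p$, then $\rho(v)\le E_q/E_p<\sup I_a$. If $j=q$, then $\rho(v)\ge E'_q/E'_p>\inf I_a$. This proves part 4.
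\end{proof}

\begin{theorem}\label{exact}
Let the likelihood ratio of $(x,y)$ take $K$ values, where $3\le K<\infty$. Let $\eta$ be admissible and let
\begin{align}\label{range}
0<\eps\le\min_{1\le a\le m}\frac{\eta^2x_a}{(Z(r_a)+\eta)^3}.
\end{align}
Then some sampling method gains exactly $(K-1)\eps$ on $(x,y)$ and loses at most $\eps$ on every pair of distributions on $\Omega$.
\end{theorem}
\begin{proof}
Extend the seed to $(E,U)$, where $U$ is an independent uniform variable on $[0,1]$. Define
\begin{align*}
\Sigma_a=R_a\times\big[0,\ \eps/\Pr[R_a]\big)\quad(1\le a\le m),\qquad
\Sigma_0=R_1\times\big(1-\eps/\Pr[R_1],\ 1\big].
\end{align*}
Let $\Sigma'_j$ be the image of $\Sigma_j$ under $(E,U)\mapsto(E',U)$. By Lemma \ref{seeds}.2 we have $\eps/\Pr[R_a]\le1/2$. With Lemma \ref{seeds}.1, this shows that these $2m+2$ sets are disjoint and each has probability $\eps$.

Let $G$ agree with $H$ except for the following swaps. \emph{Swap $a$}, for $1\le a\le m$, exchanges the outputs of $v$ on $(E,U)\in\Sigma_a$ and on $(E',U)$ whenever $v$ has a right type at $E$. \emph{Swap $0$} does the same on $\Sigma_0$ whenever $v$ has a left type. The pairing preserves measure, so $G(v)$ has the law of $H(v)$ and $G$ is a sampling method.

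Fix $u,v$. Let $\chi_j(E)$ be the change that swap $j$ makes to the number of collisions of $u$ and $v$ on two paired seeds. The gain of $G$ on $(u,v)$ is
\begin{align}\label{gain}
\eps\,\mathbb E[\chi_0+\chi_1\mid R_1]+\eps\sum_{a=2}^m\mathbb E[\chi_a\mid R_a].
\end{align}
If both inputs exchange their outputs, or neither does, then $\chi_j=0$. If exactly one does, and the types are $(i,i')$ and $(k,k')$, then
\begin{align*}
\chi_j=\one[i=k']+\one[i'=k]-\one[i=k]-\one[i'=k'].
\end{align*}
This is $0$ if either type has equal entries. It is $\one[b=b']$ for a left type $(p,b)$ and a right type $(b',q)$. It is $-1$ for a crossing type together with a left or right type.

For $(x,y)$, Lemma \ref{seeds}.3 therefore gives $\chi_j=1$ for every $j$. The gain is $(m+1)\eps=(K-1)\eps$.

Now take any pair $(u,v)$. For $a\ge1$, the value $\chi_a(E)$ is negative only if one type is crossing and the other is right. By Lemma \ref{seeds}.4, this forces $\min(\rho(u),\rho(v))\in I_a$. That condition does not depend on $E$, and it holds for at most one $a$. Similarly, $\chi_0(E)$ is negative only if one type is crossing and the other is left. This forces $\max(\rho(u),\rho(v))\in I_1$, in which case $\chi_2,\ldots,\chi_m$ are nonnegative everywhere.

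So at most one of the $m$ expectations in (\ref{gain}) is negative. Each is at least $-1$. For the first, this is because $\chi_0$ and $\chi_1$ require different types in order to be negative, so they are never negative at the same $E$. The loss is thus at most $\eps$.
\end{proof}

So the constant in Theorem \ref{linear} cannot be improved for any pair with $K\ge3$. When $K\le2$, Lemma \ref{path}.1 gives $\JP(x,y)=\sum_i\min(x_i,y_i)$ for distributions, and no gain is possible. To match Theorem \ref{free}, we use as many ratios as (\ref{range}) allows.

\begin{theorem}\label{rate}
The bounds (\ref{main}) hold for $3\le n\le\infty$ and $0<\eps\le19^{-3}$. For finite $n$,
\begin{align*}
\Gamma_n(\eps)=(n-1)\eps\qquad\text{whenever }0<\eps\le\big(19(n-2)\big)^{-3}.
\end{align*}
\end{theorem}
\begin{proof}
The upper bounds are Theorems \ref{linear} and \ref{free}, since $K\le n$ and $D\le1$. For the lower bounds let $m=\min\{n-2,\lfloor\eps^{-1/3}/19\rfloor\}\ge1$, and take
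\begin{align*}
(x_p,y_p)=(1,0),\qquad(x_q,y_q)=(0,1),\qquad(x_a,y_a)=\left(\frac1m,\frac1{m+a}\right)\quad(1\le a\le m),
\end{align*}
with all other coordinates zero. Then $r_a=1+a/m\le2$ and $Z(r_a)\le1+2+2=5$.

Let $\eta=1/(7m)$. Both endpoints of $I_a$ are within $3\eta/(1-\eta)\le1/(2m)$ of $r_a$, so $\eta$ is admissible. The right side of (\ref{range}) is at least
\begin{align*}
\frac1{49m^3(36/7)^3}=\frac7{(36m)^3}>\frac1{(19m)^3}\ge\eps.
\end{align*}
Theorem \ref{exact} gives $\Gamma_n(\eps)\ge(m+1)\eps$. Finally, $m+1\ge\min\{n-1,\eps^{-1/3}/19\}$, and $m=n-2$ in the range stated for equality.
\end{proof}

Since $\Gamma_n$ is nondecreasing, it follows that $\Gamma_n(\eps)=\Theta(\min\{n\eps,\eps^{2/3}\})$ for all $n\ge3$ and $0<\eps\le1$, with absolute constants.

\section{Continuous Data and Inexact Samplers}\label{continuous}

On a standard Borel space, regard $x$ and $y$ as densities with respect to a common measure and replace the sums in (\ref{jp}) by integrals. The result is the collision probability of the Poisson process form of $H$ \cite[Section 4]{la}. Lemmas \ref{path}, \ref{chain} and \ref{detour} and Theorems \ref{linear} and \ref{free} hold in this setting, for measurable sets $S$, with the same proofs. They use only pointwise relations between densities, integration, and the one-sided limits of $A$ and $Y$. Each chain is finite, and its members are absolutely continuous with respect to $x+y$. In particular, $\JP$ is Pareto optimal on these spaces, with the same dimension-free price.

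The conclusion also survives imperfect sampling, and it allows the two sides of a comparison to use different rules, as in \cite{bavarian}.

\begin{corollary}
Let $\Omega$ be countable, and let $G_1,G_2$ be randomized maps from distributions to $\Omega$ that share a seed. Suppose that the law of $G_1(v)$ is always within total variation distance $\beta$ of $v$, and that $\Pr[G_1(u)=G_2(v)]\ge\JP(u,v)-\eps$ for all $u,v$. Then for all $x,y$,
\begin{align*}
\Pr[G_1(x)=G_2(y)]\le\JP(x,y)+14(2\eps+2\beta)^{2/3}+\eps+2\beta.
\end{align*}
\end{corollary}
\begin{proof}
Using extra randomness and a maximal coupling, correct each $G_1(v)$ to a variable $G(v)$ of law $v$ with $\Pr[G(v)\ne G_1(v)]\le\beta$. The hypothesis with $u=v$ gives $\Pr[G(v)\ne G_2(v)]\le\eps+\beta$. So $\Pr[G(u)=G(v)]$ and $\Pr[G_1(u)=G_2(v)]$ differ by at most $\eps+2\beta$. The sampling method $G$ thus loses at most $2\eps+2\beta$, and Theorem \ref{free} applies.
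\end{proof}

\section{Conclusion}

We have turned the Pareto optimality of $\JP$ into a sharp trade-off. For small gains, the price is set exactly by the number of values of the likelihood ratio. Without any limit on the number of elements, a method that never falls more than $\eps$ below $\JP$ can rise above it by order $\eps^{2/3}$ and no more. We have not determined the best constant in front of $\eps^{2/3}$, which lies between $1/19$ and $14$, or whether the factor $D^{1/3}$ in Theorem \ref{free} can be improved for very similar pairs.

\end{document}
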